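\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Qual}{\texttt{Qual}}
\newcommand{\Cov}{\texttt{Cov}}

\title{Proportional Rewards for Crowdsourcing Reviews:\\
Short Proofs and Tight Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain treasury can pay for reviews of funding proposals by splitting a
fixed reward among the reviewers of each proposal, in proportion to quality.
Birmpas, Kovalchuk, Lazos and Oliynykov proved existence and approximation
guarantees for the pure Nash equilibria of this game in two scenarios, both with
costs linear in quality. We give short, self-contained proofs of their theorems.
The first scenario has one proposal, qualities $\{0,1,\alpha\}$, and a modified
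rule that adds $\sqrt\alpha$ to the denominator of each share. Here one identity
leads both to the existence of a pure equilibrium and to the quality guarantee.
It also improves the approximation factor from $4$ to the optimal $2$, up to an
additive $\alpha+2\sqrt\alpha$. The second scenario has many proposals and
qualities $\{0,1\}$. Here one deviation per agent shows that, with $k>1$ times
the budget of the optimum, the Price of Anarchy for coverage is at most
$2+1/(k-1)$. This is tight, and the original theorem is the case $k=2$.
\end{abstract}

\section{Introduction}

Before a blockchain community votes on which projects to fund, it needs reviews
of the proposals. The reviewers are anonymous and their costs are unknown, so
the treasury can do little more than announce a reward for each proposal and
divide it once the reviews arrive. Cardano's Project Catalyst has used such a
scheme, with shares proportional to the grades of the reviews.

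Birmpas, Kovalchuk, Lazos and Oliynykov~\cite{BKLO} modelled this process as a
game. Their main result is that, in two scenarios, pure Nash equilibria exist
and are competitive with a planner who knows every cost and buys reviews at
cost. It is stated as four theorems, one on existence and one on performance for
each scenario.\footnote{We follow the revised full version of~\cite{BKLO}, which
introduces the term $\sqrt\alpha$ in the single-proposal rule. The conference
version omits it. Remark~\ref{rem:shift} shows that existence fails without it.}
The purpose of this paper is to prove each of the four in a few lines.

\subsection{Contributions}

Our Theorems~\ref{thm:exist}--\ref{thm:cov} imply the theorems of~\cite{BKLO}
with the same numbers. The proofs use no outside results.

\begin{itemize}
\item \emph{One proposal, qualities $\{0,1,\alpha\}$, modified rule: existence}
(Section~\ref{sec:exist}). The original proof sorts the agents, alternately
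promotes and removes reviewers, and maintains three inductive invariants. We
observe that an agent wants to move up one level exactly when the total quality
of the others is below a threshold. An equilibrium is then obtained by
maximizing one explicit function.

\item \emph{The same scenario: quality} (Section~\ref{sec:qual}). The original
proof first determines the structure of the optimum, and then goes through cases
that depend on the time constraint. It gives the factor $4$ with additive term
$6\alpha$. We only use that an agent who does more in the optimum than at
equilibrium must be expensive. This gives the tight factor $2$ with additive
term $\alpha+2\sqrt\alpha$.

\item \emph{Many proposals, qualities $\{0,1\}$: coverage}
(Section~\ref{sec:cov}). The original proof of the factor $3$ under a doubled
budget builds a greedy cover, and compares both the utilities and the working
times of its agents. We compare each agent's utility with one deviation and add
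up. This gives the tight factor $2+1/(k-1)$ for every budget multiplier $k>1$.
\end{itemize}

The original existence proof for many proposals is already a short potential
argument. We repeat it in Section~\ref{sec:pot} for completeness only.

\subsection{Related Work}

The closest work is~\cite{BKLO}, and we know of no other proofs of its
Theorems~1, 2 and~4. Mavronicolas and Spirakis~\cite{MS} study the
single-proposal game under general payment rules. For unmodified proportional
payments, they prove that pure equilibria exist when agents are identical and
may fail to exist otherwise. Bichler et al.~\cite{BGS} compute mixed equilibria
of discrete Tullock contests. The elementary identity in Lemma~\ref{lem:gain}
appears there for unit steps, as does the standard use of concavity to restrict
attention to neighbouring effort levels.

Our existence proof draws on games in which best responses decrease with the sum
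of the other players' actions. Such games have pure equilibria even when
strategy sets are not convex; see Kukushkin~\cite{K94} and Dubey et
al.~\cite{DHZ}. The function that we maximize is a finite instance of the
potential of~\cite{DHZ}, a device also credited to Huang (see~\cite{K15}). Our
contribution is to notice that the term $\sqrt\alpha$ puts the reviewing game in
this class, and that the potential can then be written down and checked
directly.

When each agent only decides whether to take part, a factor $2$ against a
budgeted optimum is known. It appears in \cite[Proposition~1]{BKLO}, whose proof
already uses the idea that an agent who stays out must be expensive. It is also
the small-cost limit of the tight bound of Anagnostides et al.~\cite{A+} for
contributors with different values. Finally, our coverage proof follows the
familiar method of adding up one deviation inequality per player, as in
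Vetta~\cite{V} and Roughgarden~\cite{Rou}. Elkind et al.~\cite{EGG} apply
Vetta's theorem to simultaneous equal-sharing contests in which players face
constraints but pay no costs.

\section{Preliminaries}

There are $n$ agents, $m$ proposals, a budget $\beta>0$ for each proposal, and a
time limit $T>0$. Agent $i$ chooses a quality $q_{ij}$ for each proposal $j$,
where $0$ means no review. This costs her $s_{ij}q_{ij}$, with $s_{ij}>0$. Her
strategy is \emph{feasible} if $\sum_j s_{ij}q_{ij}\le T$, and a profile $\q$ is
feasible if all its strategies are. Her utility $u_i(\q)$ is her payment minus
her total cost. A feasible profile is a \emph{pure Nash equilibrium} if no agent
gains strictly by switching to another feasible strategy.

\subsection{Objectives}

The \emph{quality} of a profile is $\Qual(\q)=\sum_{i,j}q_{ij}$. Its
\emph{coverage} $\Cov(\q)$ is the number of proposals that receive a review.

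\subsection{Price of Anarchy}

Call a profile $\q^*$ \emph{affordable} if it is feasible and
$\sum_i s_{ij}q^*_{ij}\le\beta$ for every proposal $j$. The optimum of an
objective is its maximum over affordable profiles. The Price of Anarchy is the
supremum, over instances, of the ratio between the optimum and the value of the
worst pure Nash equilibrium. We write $\texttt{PoA}_k$ when the mechanism has
budget $k\beta$ per proposal and the optimum still has $\beta$.

\subsection{The Proportional Mechanism}

For proposal $j$, the \emph{proportional mechanism} pays agent $i$ the amount
$\beta q_{ij}/\sum_{i'}q_{i'j}$, and pays nothing if there are no reviews. The
\emph{modified} proportional mechanism of~\cite{BKLO}, for qualities
$\{0,1,\alpha\}$, adds $\sqrt\alpha$ to the denominator.

\section{A Single Proposal: The Quality Objective}

In this section there is one proposal, so we drop its index. The qualities are
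$0$, $1$ (good) and $\alpha$ (excellent), for any real $\alpha>1$;
in~\cite{BKLO}, $\alpha\ge2$. Under the modified mechanism,
\begin{equation}\label{eq:u}
u_i(\q)=\frac{\beta q_i}{q_i+z+\sqrt\alpha}-s_iq_i,
\qquad\text{where } z=\sum_{i'\ne i}q_{i'} .
\end{equation}
Both theorems of this section rest on the following comparison of two qualities.

\begin{lemma}\label{lem:gain}
For qualities $a<b$, the gain $u_i(b,\q_{-i})-u_i(a,\q_{-i})$ has the same sign
as $\beta/s_i-h_{a,b}(z)$, where
\[
h_{a,b}(z)=z+\sqrt\alpha+a+b+\frac{ab}{z+\sqrt\alpha}.
\]
Moreover, $h_{a,b}$ is strictly increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
With $y=z+\sqrt\alpha$, we have
\[
\frac{b}{y+b}-\frac{a}{y+a}=\frac{(b-a)\,y}{(y+a)(y+b)}=\frac{b-a}{h_{a,b}(z)} .
\]
So the gain is $(b-a)\bigl(\beta/h_{a,b}(z)-s_i\bigr)$. For $z>0$, the
derivative $h_{a,b}'(z)=1-ab/y^2$ is positive, because $ab\le\alpha<y^2$.
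\end{proof}

\subsection{A Single Proposal: Existence of Pure Nash Equilibria}
\label{sec:exist}

\begin{theorem}\label{thm:exist}
With one proposal and qualities $\{0,1,\alpha\}$, the modified proportional
mechanism has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gain}, each step $a\to b$ of agent $i$ has a threshold $t$
such that her gain has the sign of $t-z$ for all $z\ge0$. Indeed, let $t\ge0$
solve $h_{a,b}(t)=\beta/s_i$, or let $t=-1$ if $h_{a,b}(0)>\beta/s_i$. Let $g_i$
and $e_i$ be her thresholds for the steps $0\to1$ and $1\to\alpha$. Define
$w_i(0)=0$, $w_i(1)=g_i$, $w_i(\alpha)=g_i+(\alpha-1)e_i$, and
\[
\Phi(\q)=\sum_i w_i(q_i)-\sum_{i<i'}q_iq_{i'} .
\]
The terms that involve $q_i$ add up to $w_i(q_i)-q_iz$. Hence the two steps
change $\Phi$ by $g_i-z$ and by $(\alpha-1)(e_i-z)$, respectively. In each case,
the changes in $\Phi$ and in $u_i$ have the same sign.

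Let $\q$ maximize $\Phi$ over the finite, nonempty set of feasible profiles.
Then no agent gains by a feasible move of one level, up or down. Nor does an
agent gain by a feasible jump between $0$ and $\alpha$: since \eqref{eq:u} is
concave in $q_i$, she would then also gain by moving to $1$, which is feasible
for her because $\alpha$ is. So $\q$ is an equilibrium.
\end{proof}

\begin{remark}\label{rem:shift}
The term $\sqrt\alpha$ cannot simply be dropped. Take the unmodified mechanism
with $\alpha\ge2$, $\beta=T=1$, and two agents, with $s_1$ very small and
$s_2=2/5$. The unique best responses of agent 2 to $0,1,\alpha$ are $1,1,0$.
Those of agent 1 to $0,1$ are $1,\alpha$. Hence there is no pure equilibrium.
\end{remark}

\subsection{Quality Approximation Guarantees}\label{sec:qual}

Since $\alpha+2\sqrt\alpha<3\alpha$, the next theorem implies
$\Qual(\q^*)\le4\,\Qual(\q)+6\alpha$, and with it \cite[Theorem~2]{BKLO}.

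\begin{theorem}\label{thm:qual}
With one proposal and qualities $\{0,1,\alpha\}$, every pure Nash equilibrium
$\q$ of the modified proportional mechanism and every affordable profile $\q^*$
satisfy
\[
\Qual(\q^*)\le 2\,\Qual(\q)+\alpha+2\sqrt\alpha .
\]
No factor below $2$ is valid with an additive term that depends only on
$\alpha$.
\end{theorem}

\begin{proof}
Let $x=\Qual(\q)$, $R=x+\alpha+2\sqrt\alpha$, and $L=\{i: q_i^*>q_i\}$. For an
agent $i\in L$, the move to $q_i^*$ is feasible, so it is not profitable. Since
$q_i^*\le\alpha$ and $q_iq_i^*\le\alpha$, Lemma~\ref{lem:gain} with $z=x-q_i$
gives
\[
\frac{\beta}{s_i}\le x+\sqrt\alpha+q_i^*+\frac{q_iq_i^*}{z+\sqrt\alpha}\le R .
\]
Thus each unit of quality bought from $L$ costs at least $\beta/R$. As $\q^*$
costs at most $\beta$, we get $\sum_{i\in L}q_i^*\le R$. The other agents
contribute $\sum_{i\notin L}q_i^*\le\sum_{i\notin L}q_i\le x$. Therefore
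$\Qual(\q^*)\le x+R$, as claimed.

For tightness, let $\beta=T=1$. Take $\ell$ agents with $s_i=\varepsilon$ and
$\lfloor\ell\alpha\rfloor$ agents with $s_i=1/(\ell\alpha+1)$, where
$\varepsilon>0$ is sufficiently small. By Lemma~\ref{lem:gain}, the first group
writes excellent reviews whatever the others do. The second group then writes
nothing, because $h_{0,b}(z)>\ell\alpha+1$ for $z\ge\ell\alpha$. So the
equilibrium has quality $\ell\alpha$. Adding a good review from every agent of
the second group gives an affordable profile, of quality greater than
$2\ell\alpha-1$. Now let $\ell\to\infty$.
\end{proof}

\begin{remark}\label{rem:more}
The same arguments handle any finite set of nonnegative qualities containing
$0$, with largest element $Q$. Replace $\sqrt\alpha$ in the mechanism by any
$c>0$ such that $ab\le c^2$ for all qualities $a<b$. Lemma~\ref{lem:gain} then
holds with $c$ in place of $\sqrt\alpha$. In the proof of
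Theorem~\ref{thm:exist}, set $w_i(b)-w_i(a)=(b-a)t$ for consecutive qualities
$a<b$, where $t$ is the threshold of that step. Concavity again reduces every
deviation to a move of one level, so a pure equilibrium exists. The proof of
Theorem~\ref{thm:qual}, with $R=x+Q+2c$, gives
$\Qual(\q^*)\le2\,\Qual(\q)+Q+2c$.
\end{remark}

\section{Multiple Proposals: The Coverage Objective}

We now allow any number of proposals, take $q_{ij}\in\{0,1\}$, and use the
unmodified mechanism. The reviewers of a proposal therefore share its budget
equally.

\subsection{Multiple Proposals: Existence of Pure Nash Equilibria}
\label{sec:pot}

The following argument is that of~\cite{BKLO}, and uses Rosenthal's
potential~\cite{Ros}.

\begin{theorem}\label{thm:pot}
With qualities $\{0,1\}$ and any budget, the proportional mechanism has a pure
Nash equilibrium.
\end{theorem}

\begin{proof}
Let $n_j$ be the number of reviews of proposal $j$, and set
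\[
\Psi(\q)=\sum_j\sum_{r=1}^{n_j}\frac{\beta}{r}-\sum_{i,j}s_{ij}q_{ij}.
\]
Then $u_i(\q)=\Psi(\q)-\Psi(\mathbf 0,\q_{-i})$ for every $i$. So a maximizer of
$\Psi$ over the feasible profiles is an equilibrium.
\end{proof}

\subsection{Coverage Approximation Guarantees}\label{sec:cov}

\begin{theorem}\label{thm:cov}
With qualities $\{0,1\}$ and any real $k>1$, the proportional mechanism has
{\normalfont$\texttt{PoA}_k=2+\frac1{k-1}$} for coverage. In particular,
{\normalfont$\texttt{PoA}_2=3$}.
\end{theorem}

\begin{proof}
Let $\q$ be an equilibrium under budget $k\beta$, and let $C$ be the set of
proposals it covers. Let $\q^*$ be affordable under budget $\beta$, and let $S$
be the set of proposals it covers outside $C$. Partition $S$ into sets $S_i$,
possibly empty, by assigning each proposal to one of its reviewers in $\q^*$.

Agent $i$ can deviate to reviewing exactly $S_i$, since this is part of her work
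in $\q^*$. She would be the only reviewer of each $j\in S_i$, earning $k\beta$
at a cost $s_{ij}\le\beta$. Hence $u_i(\q)\ge(k-1)\beta|S_i|$. The total utility
is at most the total payment, so
\[
(k-1)\beta\,|S|\le\sum_i u_i(\q)\le k\beta\,|C| .
\]
It follows that $\Cov(\q^*)\le|C|+|S|\le\bigl(2+\frac1{k-1}\bigr)|C|$.

For tightness, we scale up the instances of
\cite[Propositions~2 and~3]{BKLO}. Let $\beta=T=1$, fix an integer $\ell\ge1$,
and let $n$ be the largest integer strictly below $\ell k/(k-1)$. There are $n$
identical agents, $\ell$ easy proposals of cost $\varepsilon$, and $n-1$ hard
proposals of cost $1$. Choose $0<\varepsilon\le1/\ell$ so that
$\ell(k/n-\varepsilon)>k-1$. Each easy review yields utility at least
$k/n-\varepsilon>0$. A hard review takes all of an agent's time and yields at
most $k-1$. So at equilibrium every agent reviews exactly the easy proposals,
and the coverage is $\ell$. The optimum covers all $\ell+n-1$ proposals, by
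giving the easy ones to one agent and a hard one to each of the others. As
$\ell\to\infty$, the ratio $(\ell+n-1)/\ell$ tends to $2+\frac1{k-1}$.
\end{proof}

\section{Conclusion and Future Directions}

For one proposal, the term $\sqrt\alpha$ makes the incentive to improve a review
decrease with the work of the others, and this accounts for existence. In both
scenarios, the performance guarantee follows by letting each agent consider work
that she does in the optimum. Remark~\ref{rem:more} answers the question
of~\cite{BKLO} about richer sets of qualities in the case of one proposal,
linear costs and a suitably modified denominator. Our existence argument does
not cover several proposals together with several positive qualities, where the
time limit ties an agent's choices to one another.

\begin{thebibliography}{99}

\bibitem{A+} I.~Anagnostides, K.~Bhawalkar, C.~Liaw, A.~Mehta, R.~Paes Leme,
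Y.~Teng, G.~Velegkas, and W.~Zheng. Compensation design. arXiv:2607.14438, 2026.

\bibitem{BGS} M.~Bichler, A.~Ghosh, and R.~Sahitaj. Computing equilibria in
discrete Tullock contests. arXiv:2612.35232, 2026.

\bibitem{BKLO} G.~Birmpas, L.~Kovalchuk, P.~Lazos, and R.~Oliynykov. Parallel
contests for crowdsourcing reviews: Existence and quality of equilibria.
arXiv:2202.04064, revised full version. Conference version in \emph{AFT 2022},
pages 268--280.

\bibitem{DHZ} P.~Dubey, O.~Haimanko, and A.~Zapechelnyuk. Strategic complements
and substitutes, and potential games. \emph{Games and Economic Behavior},
54(1):77--94, 2006.

\bibitem{EGG} E.~Elkind, A.~Ghosh, and P.~W. Goldberg. Simultaneous contests
with equal sharing allocation of prizes: Computational complexity and price of
anarchy. arXiv:2207.08151, 2022.

\bibitem{K94} N.~S. Kukushkin. A fixed-point theorem for decreasing mappings.
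\emph{Economics Letters}, 46(1):23--26, 1994.

\bibitem{K15} N.~S. Kukushkin. Cournot t\^atonnement in aggregative games with
monotone best responses. MPRA Paper 66976, 2015.

\bibitem{MS} M.~Mavronicolas and P.~G. Spirakis. The contest game for
crowdsourcing reviews. arXiv:2302.14701, 2023.

\bibitem{Ros} R.~W. Rosenthal. A class of games possessing pure-strategy Nash
equilibria. \emph{International Journal of Game Theory}, 2:65--67, 1973.

\bibitem{Rou} T.~Roughgarden. Intrinsic robustness of the price of anarchy.
\emph{Journal of the ACM}, 62(5), Article 32, 2015.

\bibitem{V} A.~Vetta. Nash equilibria in competitive societies, with
applications to facility location, traffic routing and auctions. In
\emph{FOCS 2002}, pages 416--425.

\end{thebibliography}
\end{document}
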